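\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\om}{\overline{m}}

\begin{document}

\title[A contraction proof for the tilted fictitious play]
{A contraction proof of the convergence of the tilted fictitious play
for linear-quadratic mean field games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The purpose of this note is to give an elementary proof of the theorem of
Delarue and Vasileiadis on the geometric convergence of the tilted fictitious
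play, for a linear-quadratic mean field game with common noise. Each best
response is a conditional expectation of a bounded random vector, and a
comparison of two Girsanov densities shows that it is a contracting function
of the tilt. This one estimate gives the limit and the strong and weak error
bounds. No partial differential equation and no estimate on the martingale
part of the backward equation is needed. The constants are explicit, all the
learning parameters $\varpi\geq1$ are allowed, and the argument also applies
in discrete time.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{General context}
Mean field games (MFGs), introduced by Lasry and Lions \cite{LL} and Huang et
al.\ \cite{HMC}, describe equilibria in large populations of small players. A
natural way for the players to learn an equilibrium is the fictitious play, in
which they repeatedly respond to an average of the past states of the
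population. Convergence usually rests on a structural hypothesis: see
Cardaliaguet and Hadikhanloo \cite{CH} and Meynard \cite{Mey} for potential
games, and Perrin et al.\ \cite{Per} for monotone games.

Delarue and Vasileiadis \cite{DV} showed that a common noise can replace such
a hypothesis. They work in a linear-quadratic class for which Foguen Tchuendom
\cite{Fog} had obtained uniqueness, and they tilt the law of the common noise
at each round. Their main result, \cite[Theorem 2.4]{DV}, bounds the error
after $n$ rounds by $\varpi^{-n}\exp(C/\eps^2)$, where $\eps$ is the intensity
of the noise and $\varpi\in(1,\sqrt2]$ is a learning
parameter.\footnote{Statements of \cite{DV} are numbered as in the revised
arXiv version, which contains the geometric scheme.} We give a short proof of
this result.

\subsection{The model}
Let $B$ and $W$ be two $d$-dimensional Brownian motions and $X_0$ be a
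square-integrable random vector in $\R^d$, the three being independent. For
$\sigma\geq0$ and $\eps>0$, a representative player controls
\[
\ud X_t=\alpha_t\,\ud t+\sigma\,\ud B_t+\eps\,\ud W_t,\qquad t\in[0,T].
\]
She faces an environment $x=(x_t)_{0\le t\le T}$, adapted to the common noise
$W$, and minimizes the expectation of
\[
\mathcal R(X,\alpha;x):=\frac12\Bigl[|RX_T+g(x_T)|^2
+\int_0^T\bigl(|QX_t+f(x_t)|^2+|\alpha_t|^2\bigr)\ud t\Bigr].
\]
Here $Q,R$ are $d\times d$ matrices and $f,g:\R^d\to\R^d$ are bounded and
Lipschitz continuous. The environment is an equilibrium if it coincides with
the conditional mean of the optimal state given $W$. Optimal feedbacks are
affine, with slope $-\eta_t$, where ($\dagger$ denotes the transpose)
\begin{equation}\label{eq:riccati}
\dot\eta_t=\eta_t^2-Q^\dagger Q,\qquad \eta_T=R^\dagger R .
\end{equation}

\subsection{Tilted fictitious play}\label{ss:play}
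For a bounded $\R^d$-valued process $u$, progressively measurable for the
augmented filtration $\mathbb F^W=(\mathcal F^W_t)_{0\le t\le T}$ of $W$, put
\[
W^u_t:=W_t+\frac1\eps\int_0^tu_s\,\ud s,\qquad
Z^u_t:=\exp\Bigl(-\frac1\eps\int_t^Tu_s\cdot\ud W_s
-\frac1{2\eps^2}\int_t^T|u_s|^2\ud s\Bigr),
\]
and $\PP^u:=Z^u_0\cdot\PP$. Note that the integrals in $Z^u_t$ run from $t$
to $T$. Our $W^u$ and $\PP^u$ are written $W^{u/\eps}$ and $\PP^{u/\eps}$ in
\cite{DV}.

Fix $\varpi\geq1$. Start from $h^0=0$ and from a continuous
$\mathbb F^W$-adapted process $\om^0$. Given $(\om^n,h^n)$, a round of the
procedure of \cite{DV} has two steps.
\begin{description}
\item[Best action] Minimize
$\E^{\varpi h^n}[\mathcal R(\varpi X,\varpi\alpha;\om^n)]$, where
\[
X_t=X_0+\int_0^t\alpha_s\,\ud s+\frac\sigma\varpi B_t+\eps W^{\varpi h^n}_t .
\]
Controls are progressively measurable for the filtration of
$(X_0,\sigma B,W)$ and square-integrable under $\PP^{\varpi h^n}$. The optimal
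state is called $X^{n+1}$, and $h^{n+1}$ is defined by writing the optimal
control as $-(\eta_tX^{n+1}_t+h^{n+1}_t)$.
\item[Update] Let $m^{n+1}_t:=\E[X^{n+1}_t\,|\,W]$, and let $\om^{n+1}$ be the
average of $m^1,\dots,m^{n+1}$ with weights proportional to
$\varpi^{-1},\dots,\varpi^{-(n+1)}$.
\end{description}
The play is called harmonic if $\varpi=1$ and geometric if $\varpi>1$.

\subsection{Comparison with existing works}
The intercepts $h^n$ and their limit solve backward stochastic differential
equations (BSDEs). Delarue and Vasileiadis \cite{DV} subtract the equations and
apply It\^o's formula to the square of the difference. This produces the
product of the previous error with the martingale integrand $k$ of the limit,
so that $k$ must be estimated. They identify $k$ with the gradient of the
solution of the master equation, and bound this gradient by $C/\eps^2$
(\cite[Lemma 2.8]{DV}) by means of the regularity theory for quasilinear
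parabolic systems in Delarue \cite{D02,D03}. The limit itself is constructed
from the master equation. In discrete time, they give a second and longer
proof, based on exponential estimates for BMO martingales. We know of no other
proof of either result.

Below, the BSDEs are never subtracted in the proof of the error bounds. We
compare conditional expectations instead, and $k$ does not occur in them.
Parabolic regularity and BMO estimates are both replaced by one application of
the Cauchy--Schwarz inequality (Lemma \ref{lem:tv}).

The ingredients are not new. The scheme, the telescoping sum behind it, and the
integrating factor of Lemma \ref{lem:rep} come from \cite{DV}. So does the use
of total variation to pass from the strong error to the weak error. Closest to
our argument is the proof of \cite[Proposition 2.18]{DV}, where a conditional
Pinsker inequality is used to solve a single implicit time step. A Picard
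iteration on tilted conditional expectations also appears in
\cite[\S3.2.1]{DV}, as a numerical device. Outside MFGs, Lacker
\cite[Theorem 2.3]{Lac} combines Girsanov's theorem, Pinsker's inequality and
Picard iteration to solve McKean--Vlasov equations; our argument is a backward
and conditional counterpart of his. Lemma \ref{lem:tv} is a case of the
classical comparison between total variation and Hellinger distances, due to
Le Cam and developed on filtered spaces by Kabanov et al.\ \cite{KLS}. The
weighted norm is that of Bielecki \cite{Bie}. Lastly, well-posedness of
Burgers-type BSDEs such as the limiting one is known: see Liang et al.\
\cite{LLQ}, who combine changes of measure with a gradient bound, and Fan et
al.\ \cite{FHT} for non-Markovian systems. Our contribution is the observation
that the conditional total variation bound, applied on the whole of $[t,T]$,
controls the entire learning procedure.

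\subsection{Assumption, notation and organization}
\subsubsection{Assumption}
We fix constants $M>0$ and $L\geq0$ such that
\[
\sup|R^\dagger g|+T\sup|Q^\dagger f|\leq M,\qquad
\mathrm{Lip}(R^\dagger g)+T\,\mathrm{Lip}(Q^\dagger f)\leq L .
\]

\subsubsection{Notation and classical facts}
We write $\|\varphi\|_{1,\infty}:=\sup|\varphi|+\mathrm{Lip}(\varphi)$. The
space of continuous $\mathbb F^W$-adapted $\R^d$-valued processes is $\bS$.
Those for which $\|u\|:=\operatorname{ess\,sup}_\omega\sup_t|u_t|$ is finite
form a Banach space $\bS^\infty$. Conditional expectations given
$\mathcal F^W_t$ are denoted by $\E_t$ under $\PP$ and by $\E^u_t$ under
$\PP^u$. Besides It\^o calculus, we use three textbook facts.
\begin{enumerate}
\item[(a)] (Girsanov and Bayes, \cite[\S3.5]{KS}.) For bounded $u$, we have
$Z^u_0\in L^2(\PP)$, $\E_t[Z^u_t]=1$ and $\E^u_t[\xi]=\E_t[Z^u_t\xi]$ for
bounded $\xi$. Under $\PP^u$, the law of $X_0$ is unchanged and $(B,W^u)$ is a
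Brownian motion in the filtration of $(X_0,B,W)$.
\item[(b)] (\cite{PP}.) A linear BSDE with bounded coefficients and bounded
data has a unique $\mathbb F^W$-adapted solution $(y,z)$ such that
$\E[\sup_t|y_t|^2+\int_0^T|z_t|^2\ud t]<\infty$.
\item[(c)] (\cite[Chapter 6]{YZ}.) Equation \eqref{eq:riccati} has a unique
solution on $[0,T]$, and each $\eta_t$ is symmetric and non-negative.
\end{enumerate}
For $t\leq s$, define $P_{t,s}$ by $\partial_sP_{t,s}=-P_{t,s}\eta_s$ and
$P_{t,t}=I_d$. For $a\in\R^d$, the vector $a_s:=P_{t,s}^\dagger a$ solves
$\dot a_s=-\eta_sa_s$, so $|a_s|$ is non-increasing by (c). Hence, in operator
norm,
\begin{equation}\label{eq:P}
|P_{t,s}|=|P_{t,s}^\dagger|\leq1 .
\end{equation}

\subsubsection{Organization}
Subsection \ref{ss:cont} contains the main statement, Theorem \ref{thm:main},
and its complete proof. Subsection \ref{ss:disc} is a complement on discrete
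time. We do not revisit the exploitability estimates or the experiments of
\cite{DV}.

\section{Theoretical results}

\subsection{Convergence in continuous time}\label{ss:cont}

\subsubsection{The learning sequence}
For $n\geq1$, let
\[
r_n:=\frac1{\varpi+\varpi^2+\dots+\varpi^n}
\leq\min\Bigl(\varpi^{-n},\frac1n\Bigr).
\]
The theorem of \cite{DV} concerns the following scheme, in which $n\geq0$:
\begin{equation}\label{eq:scheme}
\begin{aligned}
&\ud\om^{n+1}_t=-\bigl(\eta_t\om^{n+1}_t+\varpi r_{n+1}h^{n+1}_t\bigr)\ud t
+\eps\,\ud W_t,\\
&\ud h^{n+1}_t=\bigl(-\tfrac1\varpi Q^\dagger f(\om^n_t)+\eta_th^{n+1}_t
+\varpi k^{n+1}_th^n_t\bigr)\ud t+\eps k^{n+1}_t\ud W_t,\\
&\om^{n+1}_0=\E[X_0],\qquad h^{n+1}_T=\tfrac1\varpi R^\dagger g(\om^n_T).
\end{aligned}
\end{equation}
(For $\varpi>1$, the coefficient $\varpi r_{n+1}$ equals
$(1-\varpi^{-1})\varpi^{-n}/(1-\varpi^{-(n+1)})$, which is how it is written
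there.) The next lemma, due to \cite{DV}, explains where the scheme comes from.
It plays no part in the convergence analysis, but we include a proof in
\S\ref{sss:aux}.

\begin{lem}\label{lem:play}
The procedure of Subsection \ref{ss:play} is well defined, and its output
solves \eqref{eq:scheme}.
\end{lem}

\subsubsection{Main statement}
The candidate limit is the decoupled system
\begin{equation}\label{eq:limit}
\begin{aligned}
&\ud m_t=-\eta_tm_t\,\ud t+\eps\,\ud W_t,\\
&\ud h^\varpi_t=\bigl(-\tfrac1\varpi Q^\dagger f(m_t)+\eta_th^\varpi_t
+\varpi k^\varpi_th^\varpi_t\bigr)\ud t+\eps k^\varpi_t\ud W_t,\\
&m_0=\E[X_0],\qquad h^\varpi_T=\tfrac1\varpi R^\dagger g(m_T).
\end{aligned}
\end{equation}
The weak error is
\[
\mathcal W_n:=\sup_F\Bigl|\E^{\varpi h^n}\bigl[F(\om^n,h^n)\bigr]
-\E^{\varpi h^\varpi}\bigl[F(m,h^\varpi)\bigr]\Bigr|,
\]
where $F$ ranges over the $1$-Lipschitz maps from
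$\mathcal C([0,T];\R^d\times\R^d)$ to $[-1,1]$.

\begin{thm}\label{thm:main}
Let $\eps>0$, $\varpi\geq1$, $\om^0\in\bS$ and $h^0\in\bS^\infty$. The scheme
\eqref{eq:scheme} is well defined, and \eqref{eq:limit} has exactly one
solution with $h^\varpi$ bounded and $k^\varpi$ square-integrable. With
\[
\Gamma:=2\varpi M(1+2LT)\exp\bigl(8\varpi^2M^2T/\eps^2\bigr),
\]
we have, for every $n\geq1$,
\begin{gather}
\|\om^n-m\|\leq MT\,r_n,\qquad
\varpi\|h^n-h^\varpi\|\leq\Gamma r_n,\label{eq:strong}\\
\mathcal W_n\leq\bigl(MT+\Gamma+\Gamma\sqrt T/\eps\bigr)r_n .\label{eq:weak}
\end{gather}
In particular, there is a constant $C$, depending only on $T$,
$\|Q^\dagger f\|_{1,\infty}$ and $\|R^\dagger g\|_{1,\infty}$, such that, for
$\eps\in(0,1]$, $\varpi\in(1,\sqrt2]$ and $n\geq1$,
\begin{equation}\label{eq:DV}
\operatorname*{ess\,sup}_{\omega}\sup_{0\le t\le T}
\bigl(|m_t-\om^n_t|^2+|h^\varpi_t-h^n_t|^2\bigr)
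\leq\varpi^{-2n}e^{C/\eps^2},
\qquad \mathcal W_n\leq\varpi^{-n}e^{C/\eps^2}.
\end{equation}
\end{thm}

\subsubsection{Discussion of the bounds}
The inequalities \eqref{eq:DV} are those of \cite[Theorem 2.4]{DV}. (In that
statement, the superscript of $h^\varpi$ is omitted in the terminal condition
and in the argument of $F$. Our proof of \eqref{eq:weak} works equally if $F$
is evaluated at the rescaled intercepts $\varpi h^n$ and $\varpi h^\varpi$.)

The explicit bounds say a little more. They cover the harmonic play, at rate
$1/n$, and the values $\varpi>\sqrt2$, which are tested numerically in
\cite[\S3.5]{DV}. The dimension enters only through $M$ and $L$. Moreover, the
exponential factor involves only the size $M$ of the interaction, while the
Lipschitz constant $L$ enters linearly.

\subsubsection{Proof of Theorem \ref{thm:main}}\label{sss:proof}
For $u\in\bS^\infty$ and $x\in\bS$, let $\Phi(u,x):=y$, where $(y,z)$ is the
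solution, given by (b), of
\begin{equation}\label{eq:linear}
\ud y_t=\bigl(-Q^\dagger f(x_t)+\eta_ty_t+z_tu_t\bigr)\ud t
+\eps z_t\,\ud W_t,\qquad y_T=R^\dagger g(x_T).
\end{equation}
We need two lemmas, each proved in a few lines in \S\ref{sss:aux}.

\begin{lem}\label{lem:rep}
We have $\Phi(u,x)_t=\E_t[Z^u_t\,\xi_t(x)]$, where
\[
\xi_t(x):=P_{t,T}R^\dagger g(x_T)+\int_t^TP_{t,s}Q^\dagger f(x_s)\,\ud s .
\]
Moreover, $|\xi_t(x)|\leq M$ and $|\xi_t(x)-\xi_t(x')|\leq L\|x-x'\|$. In
particular, $\|\Phi(u,x)\|\leq M$.
\end{lem}

\begin{lem}\label{lem:tv}
Let $u,v$ be bounded and $\mathbb F^W$-progressively measurable, and let
$t\in[0,T]$. If $\int_t^T|u_s-v_s|^2\ud s\leq a^2$ almost surely, for a
constant $a\geq0$, then $\E_t|Z^u_t-Z^v_t|\leq a/\eps$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\textit{First Step: a contraction.}
Let $\lambda:=8\varpi^2M^2/\eps^2$, and equip $\bS^\infty$ with the norm
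\[
\|u\|_\lambda:=\operatorname*{ess\,sup}_\omega\sup_{0\le t\le T}
e^{-\lambda(T-t)}|u_t|,
\qquad\text{so that}\quad
\|u\|_\lambda\leq\|u\|\leq e^{\lambda T}\|u\|_\lambda .
\]
Take $u,v\in\bS^\infty$ and $x,x'\in\bS$. Since
$\int_t^T|u_s-v_s|^2\ud s\leq e^{2\lambda(T-t)}\|u-v\|_\lambda^2/(2\lambda)$,
the two lemmas give
\begin{align*}
|\Phi(u,x)_t-\Phi(v,x')_t|
&\leq\E_t\bigl[|Z^u_t-Z^v_t|\,|\xi_t(x)|\bigr]
+\E_t\bigl[Z^v_t\,|\xi_t(x)-\xi_t(x')|\bigr]\\
&\leq\frac{M}{\eps\sqrt{2\lambda}}\,e^{\lambda(T-t)}\|u-v\|_\lambda
+L\|x-x'\| .
\end{align*}
By continuity, the resulting bound holds almost surely for all $t$ at once.
With our choice of $\lambda$, it yields
\begin{equation}\label{eq:key}
\|\Phi(u,x)-\Phi(v,x')\|_\lambda
\leq\frac1{4\varpi}\|u-v\|_\lambda+L\|x-x'\| .
\end{equation}
Multiplied by $\varpi$, the backward equation in \eqref{eq:limit} says exactly
that $u^\star:=\varpi h^\varpi$ satisfies $u^\star=\Phi(u^\star,m)$, with
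$\varpi k^\varpi$ the associated $z$. By \eqref{eq:key} and Banach's fixed
point theorem, there is exactly one such $u^\star\in\bS^\infty$, and
$\|u^\star\|\leq M$.
\smallskip

\textit{Second Step: the strong error.}
In terms of $u^n:=\varpi h^n$, the backward equation in \eqref{eq:scheme} reads
$u^{n+1}=\Phi(u^n,\om^n)$. Thus the scheme is well defined, and
$\|u^n\|\leq M$ for $n\geq1$. The noise cancels in the difference of the
forward equations, so that
\[
\om^n_t-m_t=-r_n\int_0^tP_{s,t}^\dagger u^n_s\,\ud s,\qquad n\geq1 .
\]
By \eqref{eq:P}, $\|\om^n-m\|\leq MTr_n$. Now put
$e_n:=\|u^n-u^\star\|_\lambda/r_n$. We have $e_1\leq2\varpi M$ and
$r_n/r_{n+1}=\varpi(1+r_n)\leq2\varpi$. Therefore, \eqref{eq:key} gives
\[
e_{n+1}\leq\frac{r_n}{r_{n+1}}\Bigl(\frac{e_n}{4\varpi}+LMT\Bigr)
\leq\frac{e_n}2+2\varpi LMT .
\]
By induction, $e_n\leq2\varpi M(1+2LT)$ for all $n\geq1$. Hence
$\|u^n-u^\star\|\leq e^{\lambda T}e_nr_n\leq\Gamma r_n$, which completes the
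proof of \eqref{eq:strong}.
\smallskip

\textit{Third Step: the weak error.}
Change first the argument of $F$, and then the probability measure. By
\eqref{eq:strong} and Lemma \ref{lem:tv} with $t=0$,
\[
\mathcal W_n\leq\|\om^n-m\|+\|h^n-h^\varpi\|
+\E\bigl|Z^{u^n}_0-Z^{u^\star}_0\bigr|
\leq\bigl(MT+\Gamma+\Gamma\sqrt T/\eps\bigr)r_n .
\]
This is \eqref{eq:weak}. To deduce \eqref{eq:DV}, take
$M=L=1+\|R^\dagger g\|_{1,\infty}+T\|Q^\dagger f\|_{1,\infty}$, and use
$r_n\leq\varpi^{-n}$ and $\varpi^2\leq2$. The remaining prefactors are absorbed
in the exponential, because $1/\eps\leq e^{1/\eps^2}$ and $c\leq e^{c/\eps^2}$
for $c\geq0$ and $\eps\leq1$.
\end{proof}

\begin{rem}
The martingale integrands, which are absent from the bounds of \cite{DV},
converge as a consequence of \eqref{eq:strong}. Indeed,
$\Delta:=u^{n+1}-u^\star$ and $\zeta:=\varpi(k^{n+1}-k^\varpi)$ satisfy
$\ud\Delta_t=(b_t+\eta_t\Delta_t+\zeta_tu^n_t)\ud t+\eps\zeta_t\ud W_t$, with
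$b:=Q^\dagger f(m)-Q^\dagger f(\om^n)+\varpi k^\varpi(u^n-u^\star)$. It\^o's
formula gives
\[
\eps^2\,\E\int_0^T|\zeta_t|^2\ud t
\leq\|\Delta\|^2+2\|\Delta\|\,\E\int_0^T\bigl(|b_t|+M|\zeta_t|\bigr)\ud t .
\]
Both $\|\Delta\|$ and $\E\int_0^T|b_t|\ud t$ are $O(r_n)$. By Young's
inequality, $\E\int_0^T|\zeta_t|^2\ud t=O(r_n^2)$.
\end{rem}

\subsubsection{Proofs of the auxiliary lemmas}\label{sss:aux}

\begin{proof}[Proof of Lemma \ref{lem:rep}]
The bounds on $\xi_t$ follow from \eqref{eq:P}. For $s\in[t,T]$, let
\[
N_s:=P_{t,s}y_s+\int_t^sP_{t,r}Q^\dagger f(x_r)\,\ud r .
\]
By \eqref{eq:linear}, $\ud N_s=\eps P_{t,s}z_s\,\ud W^u_s$, so $N$ is a local
martingale under $\PP^u$. It is dominated by $M+\sup_s|y_s|$, which is
$\PP^u$-integrable because this variable and $Z^u_0$ both belong to $L^2(\PP)$.
Hence $y_t=N_t=\E^u_t[N_T]=\E_t[Z^u_t\xi_t(x)]$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tv}]
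By the parallelogram identity,
\[
\sqrt{Z^u_tZ^v_t}
=Z_t^{(u+v)/2}\exp\Bigl(-\frac1{8\eps^2}\int_t^T|u_s-v_s|^2\ud s\Bigr).
\]
Thus $\rho:=\E_t\sqrt{Z^u_tZ^v_t}\geq e^{-a^2/(8\eps^2)}$. Write
$Z^u_t-Z^v_t=(\sqrt{Z^u_t}-\sqrt{Z^v_t})(\sqrt{Z^u_t}+\sqrt{Z^v_t})$. The
Cauchy--Schwarz inequality gives
\[
\bigl(\E_t|Z^u_t-Z^v_t|\bigr)^2\leq(2-2\rho)(2+2\rho)
\leq4\bigl(1-e^{-a^2/(4\eps^2)}\bigr)\leq a^2/\eps^2 .\qedhere
\]
\end{proof}

Theorem \ref{thm:main} is now fully proved. We turn to the link with the game.

\begin{proof}[Proof of Lemma \ref{lem:play}]
Suppose that $u:=\varpi h^n\in\bS^\infty$ and $x:=\om^n\in\bS$, and let $(y,z)$
solve \eqref{eq:linear}. As $y$ is bounded, so is
$\int_0^\cdot z_s\ud W^u_s$, whence $\E^u\int_0^T|z_s|^2\ud s<\infty$. For an
admissible control $\alpha$, put $Y:=\varpi X$ and $\beta:=\varpi\alpha$. Then
$\ud Y_t=\beta_t\ud t+\sigma\ud B_t+\varpi\eps\,\ud W^u_t$ and
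$\E^u[\sup_t|Y_t|^2]<\infty$. Apply It\^o's formula to
$\frac12Y_t\cdot\eta_tY_t+y_t\cdot Y_t$. The stochastic integrals are
$\PP^u$-martingales by the two moment bounds just noted. Using
\eqref{eq:riccati} and completing the square, we get
\[
\E^u\bigl[\mathcal R(Y,\beta;x)\bigr]
=c+\frac12\,\E^u\int_0^T|\beta_t+\eta_tY_t+y_t|^2\ud t,
\]
where $c$ is finite and does not depend on $\alpha$. The unique minimizer is
therefore the admissible feedback $\alpha_t=-(\eta_tX_t+y_t/\varpi)$. So
$h^{n+1}=y/\varpi\in\bS^\infty$, which is the backward equation in
\eqref{eq:scheme}.

Since $(X_0,B)$ is independent of $W$, conditioning the optimal dynamics gives
\[
\ud m^j_t=-\bigl(\eta_tm^j_t+h^j_t-\varpi h^{j-1}_t\bigr)\ud t+\eps\,\ud W_t,
\qquad m^j_0=\E[X_0].
\]
The weight of $m^j$ in $\om^{n+1}$ is $r_{n+1}\varpi^{n+2-j}$. As $h^0=0$, the
sum $\sum_{j=1}^{n+1}\varpi^{n+2-j}(h^j-\varpi h^{j-1})$ telescopes to
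$\varpi h^{n+1}$. This gives the forward equation in \eqref{eq:scheme}.
\end{proof}

\begin{rem}
The limit is an equilibrium of the game driven by $W^{u^\star}$ under
$\PP^{u^\star}$. To see this, repeat the above completion of the square with
$\varpi=1$, $x=m$ and $u=y=u^\star$. The optimal state solves
$\ud X_t=-\eta_tX_t\ud t+\sigma\ud B_t+\eps\ud W_t$, and its conditional mean
given $W$ is $m$.
\end{rem}

\subsection{Exploration noise in discrete time}\label{ss:disc}

\subsubsection{The scheme}
To use the common noise as a randomization of the control, Delarue and
Vasileiadis work on a grid $t_\ell=\ell\tau$, with $\tau=T/p$. We take their
recursions \cite[\S2.2]{DV}, written with conditional expectations and with
$u^n=\varpi h^n$, as the definition of the discrete scheme. Put
$\Pi_p:=R^\dagger R$ and, for $\ell<p$,
\[
D_\ell:=(I_d+\tau\Pi_{\ell+1})^{-1},\qquad
\Pi_\ell:=D_\ell\Pi_{\ell+1}+\tau Q^\dagger Q .
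\]
By induction, each $\Pi_\ell$ is symmetric and non-negative, so
$|D_\ell|\leq1$. The feedback matrix of \cite{DV} is
$\eta^{(p)}_{t_\ell}=D_\ell\Pi_{\ell+1}$, and
$I_d-\tau\eta^{(p)}_{t_\ell}=D_\ell$.

Let $\bS_p$ be the space of sequences $(x_\ell)_{0\le\ell\le p}$ of random
vectors such that $x_\ell$ is $\sigma(W_{t_0},\dots,W_{t_\ell})$-measurable,
and let $\bS^\infty_p$ be the subspace of bounded sequences. Suprema in time
become maxima over the grid, and a tilt $u\in\bS^\infty_p$ is identified with
the step process equal to $u_\ell$ on $[t_\ell,t_{\ell+1})$. Define
$\Phi_p(u,x):=y$ by
\[
y_p=R^\dagger g(x_p),\qquad
y_\ell=D_\ell\,\E^u_{t_\ell}\bigl[y_{\ell+1}
+\tau Q^\dagger f(x_{\ell+1})\mathbf 1_{\{\ell\leq p-2\}}\bigr].
\]
Then $y\in\bS^\infty_p$, because the Girsanov density over
$[t_\ell,t_{\ell+1}]$ depends only on $u_\ell$ and on the independent increment
$\delta_\ell W:=W_{t_{\ell+1}}-W_{t_\ell}$. Starting from $u^0=0$ and
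$\om^0\equiv\E[X_0]$, the scheme and its limit are
\begin{align}
u^{n+1}&=\Phi_p(u^n,\om^n),&
\om^{n+1}_{\ell+1}&=D_\ell\om^{n+1}_\ell-\tau r_{n+1}u^{n+1}_\ell
+\eps\,\delta_\ell W,\label{eq:dscheme}\\
u^\star&=\Phi_p(u^\star,m),&
m_{\ell+1}&=D_\ell m_\ell+\eps\,\delta_\ell W,\label{eq:dlimit}
\end{align}
with $\om^{n+1}_0=m_0=\E[X_0]$. We set $h^\varpi:=u^\star/\varpi$ and define
$\mathcal W_n$ as before, with $F$ a function of the values on the grid. This
includes functions of the piecewise linear or piecewise constant
interpolations, since these preserve the supremum norm.

\subsubsection{Statement and proof}
The next statement gives the two error bounds of \cite[Theorem 2.17]{DV}, with
an explicit threshold.

\begin{thm}
Let $\eps>0$, $\varpi\geq1$ and $p\eps^2\geq32\varpi^2M^2T$. Then
\eqref{eq:dlimit} has exactly one solution with $u^\star\in\bS^\infty_p$. The
scheme \eqref{eq:dscheme} satisfies \eqref{eq:strong}, \eqref{eq:weak} and
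\eqref{eq:DV}, provided that $8$ is replaced by $16$ in the definition of
$\Gamma$.
\end{thm}

\begin{proof}
Unrolling the backward recursion gives
$\Phi_p(u,x)_\ell=\E_{t_\ell}[Z^u_{t_\ell}\xi_\ell(x)]$, where
\[
\xi_\ell(x):=D_\ell\cdots D_{p-1}R^\dagger g(x_p)
+\tau\sum_{j=\ell+1}^{p-1}D_\ell\cdots D_{j-1}Q^\dagger f(x_j).
\]
Since $|D_j|\leq1$, this variable obeys the two bounds of Lemma \ref{lem:rep}.
For the same reason, subtracting the forward recursions gives
$\|\om^n-m\|\leq MTr_n$ for $n\geq1$. Take $\lambda:=16\varpi^2M^2/\eps^2$. By
the assumption on $p$,
\[
\tau\sum_{j\geq0}e^{-2\lambda j\tau}\leq\tau+\frac1{2\lambda}
\leq\Bigl(\frac{\eps}{4\varpi M}\Bigr)^2 .
\]
Consequently, for $u,v\in\bS^\infty_p$,
\[
\int_{t_\ell}^T|u_s-v_s|^2\ud s
\leq\Bigl(\frac{\eps}{4\varpi M}\,e^{\lambda(T-t_\ell)}
\|u-v\|_\lambda\Bigr)^2 .
\]
Lemma \ref{lem:tv} now shows that $\Phi_p$ satisfies \eqref{eq:key}. The fixed
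point argument, the induction on $e_n$ and the third step in
\S\ref{sss:proof} apply without change.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Bie} A.~Bielecki. Une remarque sur la m\'ethode de
Banach--Cacciopoli--Tikhonov dans la th\'eorie des \'equations
diff\'erentielles ordinaires. \textit{Bull. Acad. Polon. Sci. Cl. III},
4:261--264, 1956.

\bibitem{CH} P.~Cardaliaguet and S.~Hadikhanloo. Learning in mean field games:
the fictitious play. \textit{ESAIM Control Optim. Calc. Var.}, 23:569--591,
2017.

\bibitem{D02} F.~Delarue. On the existence and uniqueness of solutions to
FBSDEs in a non-degenerate case. \textit{Stochastic Process. Appl.},
99:209--286, 2002.

\bibitem{D03} F.~Delarue. Estimates of the solutions of a system of
quasi-linear PDEs. A probabilistic scheme. In \textit{S\'eminaire de
Probabilit\'es XXXVII}, Lecture Notes in Math. 1832, pages 290--332. Springer,
2003.

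\bibitem{DV} F.~Delarue and A.~Vasileiadis. Exploration noise for learning
linear-quadratic mean field games. \textit{Math. Oper. Res.}, 2025.
doi:10.1287/moor.2021.0157; arXiv:2107.00839.

\bibitem{FHT} S.~Fan, Y.~Hu, and S.~Tang. Multi-dimensional non-Markovian
backward stochastic differential equations of interactively quadratic
generators. arXiv:2410.08748, 2024.

\bibitem{Fog} R.~Foguen Tchuendom. Uniqueness for linear-quadratic mean field
games with common noise. \textit{Dyn. Games Appl.}, 8:199--210, 2018.

\bibitem{HMC} M.~Huang, R.~P. Malham\'e, and P.~E. Caines. Large population
stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash
certainty equivalence principle. \textit{Commun. Inf. Syst.}, 6:221--251, 2006.

\bibitem{KLS} Yu.~M. Kabanov, R.~Sh. Liptser, and A.~N. Shiryaev. On the
variation distance for probability measures defined on a filtered space.
\textit{Probab. Theory Related Fields}, 71:19--35, 1986.

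\bibitem{KS} I.~Karatzas and S.~E. Shreve. \textit{Brownian Motion and
Stochastic Calculus}. Springer, second edition, 1991.

\bibitem{Lac} D.~Lacker. On a strong form of propagation of chaos for
McKean--Vlasov equations. \textit{Electron. Commun. Probab.}, 23, 2018.
Numbering as in arXiv:1805.04476.

\bibitem{LL} J.-M. Lasry and P.-L. Lions. Mean field games.
\textit{Jpn. J. Math.}, 2:229--260, 2007.

\bibitem{LLQ} G.~Liang, A.~Lionnet, and Z.~Qian. On Girsanov's transform for
backward stochastic differential equations. arXiv:1011.3228, 2010.

\bibitem{Mey} C.~Meynard. Learning controls in mean field games: the fictitious
play and related gradient descent. arXiv:2610.06292, 2026.

\bibitem{PP} \'E.~Pardoux and S.~Peng. Adapted solution of a backward
stochastic differential equation. \textit{Systems Control Lett.}, 14:55--61,
1990.

\bibitem{Per} S.~Perrin, J.~P\'erolat, M.~Lauri\`ere, M.~Geist, R.~\'Elie, and
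O.~Pietquin. Fictitious play for mean field games: continuous time analysis and
applications. In \textit{Advances in Neural Information Processing Systems 33},
2020.

\bibitem{YZ} J.~Yong and X.~Y. Zhou. \textit{Stochastic Controls: Hamiltonian
Systems and HJB Equations}. Springer, 1999.

\end{thebibliography}

\end{document}
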